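# The Fourth Root of the Condition Number Is the Price of Locally Private Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes each hold $n$ Gaussian records in dimension $d$, drawn from different distributions with condition number at most $\kappa$. They want to minimize the sum of their least squares risks up to a constant factor, and their whole exchange must be $(\varepsilon,\delta)$-differentially private. A trusted curator would need only $\tilde O(d/\varepsilon)$ records. We show that, in high dimension, the nodes need $\tilde\Theta(d\kappa^{1/4}/\varepsilon)$. The upper bound is attained by accelerated gradient descent with noise that adapts to the local loss and the local covariance. The lower bound covers every protocol, whatever its noise, message length and number of rounds. Its proof shows that any protocol acts on a suitable random instance like a polynomial, whose growth is limited by the privacy budget.

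## 1 INTRODUCTION

Differential privacy (DP) limits what a computation can reveal about one record. Two datasets are *neighbors* if one is obtained from the other by replacing a record.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in O)+\delta$ for all neighbors $D,D'$ and all events $O$.

Private optimizers usually fix the scale of their noise in advance. The Relative Gaussian Mechanism of Hendrikx, Mangold and Bellet (2024) ties it to the gradient being released. Its main use case is distributed training, where each node protects its own records and a good clipping threshold would depend on the other nodes' data.

This adaptivity has a cost. Under relative sensitivity $\eta$, each release has a *privacy floor*: a Rényi loss of order $\eta^2d$ that more noise does not remove. For regression with Gaussian features, the certified value of $\eta^2$ is of order $\kappa d^2/n^2$. A single gradient therefore calls for $n\gtrsim d^{3/2}\sqrt\kappa$ records.

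How much of this cost comes from the method, and how much from the absence of a trusted party? Take two hospitals that treat different populations. Each one's records determine the model well in some directions and poorly in others, so averaging their local fits can be very inaccurate. They can publish private covariance matrices, which takes about $d^{3/2}$ records. They can also iterate, paying a floor at every step. A curator holding both datasets needs neither option. We determine the best that the hospitals can do.

We make three contributions.

- **(i)** We give a polynomial-time protocol that uses $\tilde O(d\kappa^{1/4}/\varepsilon)$ records per node.
- **(ii)** We prove that every protocol needs $\tilde\Omega(d\kappa^{1/4}/\varepsilon)$ records once $d$ exceeds a fixed power of $\kappa$. This is our main result.
- **(iii)** We deduce that splitting a regression dataset between just two parties can raise its private sample complexity by a power of the dimension.

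Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 present the upper and lower bounds. The proofs are in the appendix.

## 2 RELATED WORK

**Private regression with a curator.** Gradient methods with adaptive clipping use a number of records nearly linear in $d$ and polynomial in $\kappa$ (Varshney et al., 2022). The best dependence we know of for such methods is $\sqrt\kappa$ (Liu et al., 2023). Private preconditioning removes the polynomial dependence on $\kappa$, but uses $\tilde O(d^{3/2})$ records (Kamath et al., 2019). Brown et al. (2024) avoid both costs by shaping the noise with the pooled design matrix, which neither of our nodes knows.

Our protocol borrows several ideas. Covariance-shaped noise comes from Brown et al. (2021), and the leverage filter from Brown et al. (2023). The analysis of acceleration under Hessian-shaped noise follows Flammarion and Bach (2015).

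**Privacy without a curator.** Lowy and Razaviyayn (2023) obtain optimal additive rates for Lipschitz losses under silo-level privacy. Recent work studies federated estimation (Auddy, Peng and Paul, 2026), vertically split regression (Auddy, Cai and Chakraborty, 2026) and low-rank preconditioning (Koskela et al., 2026). We know of no earlier result showing that conditioning is an inherent cost for interactive protocols.

McGregor et al. (2010) separated two-party from central privacy for the Hamming distance. They also showed that *pure* privacy limits the information in a transcript. Approximate privacy imposes no comparable limit: an entire subspace can be published when an eigengap makes it stable (Singhal and Steinke, 2021).

**Lower bounds for linear systems.** The $\sqrt\kappa$ iteration barrier is known for restricted distributed methods (Arjevani and Shamir, 2015) and for matrix-vector queries (Braverman et al., 2020; Dereziński et al., 2026). Counting iterations does not settle our question, since an iteration may cost very little privacy.

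Our proof uses the fingerprinting or score method (Bun et al., 2014; Cai et al., 2023; Portella and Harvey, 2024). It also uses decoupling by conditioning (Montanari, 2008; Raghavendra and Tan, 2012) and the viewpoint of the cavity method (Mézard and Montanari, 2009).

## 3 LEAST SQUARES UNDER LOCAL DP

A record $w\in\mathbb R^d$ consists of $d-1$ features followed by a label. Node $j\in\{1,2\}$ holds a dataset $D_j$ of $n$ records. Throughout, $0<\varepsilon\le1$, $0<\delta<1/2$, and $C,c$ denote positive universal constants.

**Definition 2** (Local DP). In a *protocol*, the nodes exchange finitely many messages. Each message is a measurable function of the sender's data, its private coins and the earlier messages. The output $\hat\theta\in\mathbb R^{d-1}$ is a function of the transcript $\pi$. The protocol is *locally $(\varepsilon,\delta)$-DP* if $(D_1,D_2)\mapsto\pi$ is $(\varepsilon,\delta)$-DP.

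Privacy is required for all datasets. Accuracy is measured when the records are independent and those of node $j$ follow $\mathcal N(0,\Sigma_j)$. The total risk is then
$$F(\theta)=v_\theta^\top(\Sigma_1+\Sigma_2)v_\theta,\qquad v_\theta=(\theta,-1).$$
The nodes may have different feature covariances and different local minimizers.

**Definition 3** (Accuracy). A protocol is *$K$-accurate at conditioning $\kappa$* if $F(\hat\theta)\le K\min F$ with probability at least $2/3$ whenever $\kappa^{-1}I\preceq\Sigma_1,\Sigma_2\preceq I$.

Conditioning hardly matters to a curator.

**Proposition 1.** *An $\varepsilon$-DP algorithm that sees both datasets can be $2$-accurate with $n=O(d\log^3(2\kappa)/\varepsilon)$.*

This is a routine use of the exponential mechanism, detailed in Appendix A.3.

## 4 ACCELERATED DESCENT WITH RELATIVE NOISE

### 4.1 Mechanism and protocol

Each node draws a uniform subsample $w_1,\dots,w_{n_0}$ of its records and keeps a set $S$ of records with small leverage. It runs one Propose-Test-Release test (Dwork and Lei, 2009) to check that few records were discarded, and aborts if the test fails. It then answers queries as follows.

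**Definition 4** (Shaped relative mechanism). Let $H=\kappa^{-1}I+\frac1{n_0}\sum_{i\in S}w_iw_i^\top$. On a query $v\ne0$, release
$$s=b\sqrt{v^\top Hv}\;e^{g/b},\qquad g\sim\mathcal N(0,1),$$
and then
$$\frac1{n_0}\sum_{i\in S}\operatorname{clip}_{[-s,s]}(\langle w_i,v\rangle)\,w_i+\mathcal N(0,\gamma s^2H).$$

The clipping only protects unusual datasets. On Gaussian data it is inactive with high probability.

At step $r$, both nodes answer the query $v_{\theta_r}$. Let $u_r$ be the first $d-1$ coordinates of the sum of their vector answers. Starting from $\theta_0=\theta'_0=0$, they set
$$\theta'_{r+1}=\theta_r-u_r/4,\qquad \theta_{r+1}=\theta'_{r+1}+\beta(\theta'_{r+1}-\theta'_r),\tag{1}$$
and output $\theta_T$. Appendix A specifies the filter and the parameters.

### 4.2 Privacy and utility

**Theorem 1** (Upper bound). *If*
$$n\ge C\,\frac{d\,\kappa^{1/4}}{\varepsilon}\,\log^4\frac{2d\kappa}{\delta},$$
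*then this protocol is locally $(\varepsilon,\delta)$-DP and $2$-accurate at conditioning $\kappa$. It runs in polynomial time and uses $O(\sqrt\kappa\log(2\kappa))$ rounds. Each node's guarantee holds even if the other node deviates from the protocol.*

**Origin of the exponent.** A record of leverage about $d/n_0$ changes $H$ by about $d/n_0$ in relative Frobenius norm. One round therefore has a floor of order $(d/n_0)^2$, up to logarithms. Momentum does not amplify noise that is shaped like the Hessian, so about $\sqrt\kappa$ rounds suffice. Their total cost is constant when $n_0\approx d\kappa^{1/4}$.

## 5 A LOWER BOUND FOR ALL PROTOCOLS

### 5.1 Statement

**Theorem 2** (Lower bound). *There are universal constants $C,c>0$ such that the following holds. Let $K\ge1$, $\kappa\ge CK$, $d\ge\kappa^C$ and $\delta\le(\varepsilon/d)^{34}$. Every locally $(\varepsilon,\delta)$-DP protocol that is $K$-accurate at conditioning $\kappa$ has*
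$$n\ \ge\ c\,\frac d\varepsilon\,\frac{(\kappa/K)^{1/4}}{\log^3\kappa}.$$

**Corollary 1.** *In this range, the sample complexity of $2$-accurate protocols is $d\kappa^{1/4}/\varepsilon$, up to powers of $\log(d\kappa/\delta)$. For large $d$ and $\kappa=d^{1/C}$, the nodes need $d^{1+c}/\varepsilon$ records, whereas a curator needs $O(d\log^3d/\varepsilon)$.*

**Rényi privacy.** Theorem 2 also holds, with $\varepsilon$ replaced by $1$, for protocols that are $(8,1)$-Rényi DP in the sense of Mironov (2017). See Appendix B.2.

**Scope.** The exponent in $d\ge\kappa^C$ is large, and we have not optimized it or the condition on $\delta$. The theorem concerns information-theoretic privacy. It does not apply to cryptographic emulations of a curator.

### 5.2 The hard instance

Let $L=\lfloor\log_2(\kappa/3)\rfloor$ and $\lambda=2^{-L}$. We take $\Sigma_1=A/3$ and $\Sigma_2=B/3$, where
$$
\begin{aligned}
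A&=\lambda I+\frac1d\sum_i a_ia_i^\top+\frac1d\sum_{l=0}^L2^{-l}\sum_kx_{l,k}x_{l,k}^\top,\\
B&=\lambda I+\frac1d\sum_i b_ib_i^\top+\frac1d\sum_{l=0}^L2^{-l}\sum_ky_{l,k}y_{l,k}^\top.
\end{aligned}\tag{2}
$$
The *latent vectors* in (2) are of two kinds.

**Correlated pairs.** The pairs $(a_i,b_i)$ are independent and form $G$ groups of $m_0=\lfloor d/(20G)\rfloor$ pairs. In group $g$ they are centered Gaussian with covariance
$$\Gamma_g=\begin{pmatrix}I&\rho_gI\\\rho_gI&I\end{pmatrix}.$$
Appendix B.1 specifies $G$ and the $\rho_g$. An accurate output must be nearly orthogonal to $a_i-b_i$, which is hard to arrange when $\rho_g$ is close to $1$.

**Ladders.** The $x_{l,k}$ and $y_{l,k}$ are standard Gaussian, independent of each other and of the pairs. With $m=\lfloor d/(20L)\rfloor$, each node has $2m$ vectors at level $0$ and $m$ at every other level. The ladders fill the spectrum between $1$ and $\lambda$, leaving no large eigengap to exploit.

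### 5.3 Outline of the proof

We condition on the transcript and on all pairs except one per group. Let $I+E_A$ and $I+E_B$ be the posterior second moments of a level-$0$ vector of each node.

1. Comparing adjacent levels of a ladder shows that privacy forces $\|E_A\|_F,\|E_B\|_F\lesssim L^3n\varepsilon/d$.
2. A node cannot tell its half of a pair from a level-$0$ vector. Because the likelihood factorizes across the nodes, the posterior second moment of a pair is then a rational function of its correlation $\rho$. Its denominator is $D(\rho)=\det(I-\rho^2E_AE_B)$.
3. Posteriors average to the prior. This forces $\mathbb E\log D(\rho)\approx0$, so the denominator is of no help to the protocol.
4. Accuracy makes the rational function drop sharply within distance about $K/\kappa$ of $\rho=1$. This requires $\|E_A\|_F^2+\|E_B\|_F^2\gtrsim\sqrt{\kappa/K}$ on average.

## 6 CONCLUSION

In high dimension, locally private least squares with two heterogeneous nodes costs a factor $\kappa^{1/4}$ more than its central version, up to logarithms. Accelerated descent with relative noise attains this cost, and no other noise distribution or pattern of interaction improves the exponent.

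Two questions remain open. The first is whether the lower bound extends to all $\kappa\le d^2$, at which point publishing the covariances becomes equally cheap. The second is the optimal rate when the nodes share the same regression vector.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- A. Auddy, X. Peng and S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
- B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
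- G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.
- G. Brown, S. Hopkins and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.
- G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo and A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*, 2024.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- T. T. Cai, Y. Wang and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.
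- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. *COLT*, 2015.
- H. Hendrikx, P. Mangold and A. Bellet. The relative Gaussian mechanism and its application to private gradient descent. *AISTATS*, 2024.
- G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- A. Koskela, T. Kulkarni and E. Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.
- X. Liu, P. Jain, W. Kong, S. Oh and A. Suggala. Label robust and differentially private linear regression: Computational and statistical efficiency. *NeurIPS*, 2023.
- A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*, 2023.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
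- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. Mézard and A. Montanari. *Information, Physics, and Computation*. Oxford University Press, 2009.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- V. Portella and N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- V. Singhal and T. Steinke. Privately learning subspaces. *NeurIPS*, 2021.
- P. Varshney, A. Thakurta and P. Jain. (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. *COLT*, 2022.

# Appendix

Appendix A proves the upper bounds and Appendix B the lower bound. Their auxiliary notations are independent. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector or matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its Euclidean or Frobenius norm.

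## A Proofs of the upper bounds

Set $n_0=\lceil C_0d\kappa^{1/4}\log^4(2d\kappa/\delta)\rceil$ and
$$T=\lceil C\sqrt\kappa\log(2\kappa)\rceil,\qquad \delta_0=\min\Big(\delta,\frac1{10^3n_0T}\Big),\qquad k=\Big\lceil8\log\frac4{\delta_0}\Big\rceil,$$
$$\ell=\frac{C(d+\log n_0)}{n_0},\qquad b=C\sqrt{\log(n_0T)},\qquad\gamma=\frac{c_0}{b^2d},\qquad\beta=\frac{1-q}{1+q},$$
where $q=(5\kappa)^{-1/2}$. The constant $c_0$ is small, and $C_0$ is chosen last and is large.

### A.1 Privacy (Theorem 1)

We show that a node is $(1,\delta_0)$-DP with respect to its subsample, for any adaptive choice of queries. Sampling $n_0$ of $n$ records without replacement turns this into $(\log(1+(e-1)n_0/n),\delta_0)$-DP (Balle et al., 2018). Hence $n\ge2n_0/\varepsilon$ suffices.

**The filter.** For $0\le j\le k$, call $S\subseteq[n_0]$ *$j$-flat* if
$$(\ell^{-1}-j)\,w_iw_i^\top\preceq\sum_{h\in S}w_hw_h^\top\qquad\text{for all }i\in S.$$
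A union of $j$-flat sets is $j$-flat, so there is a largest one, $S_j$. It is found by repeatedly deleting violators. The node keeps $S=S_k$.

Removing one index from a $j$-flat set leaves a $(j+1)$-flat set. Therefore
$$\mathrm{score}=\min\Big(k,\ \min_{j\le k}(n_0-|S_j|+j)\Big)$$
changes by at most $2$ between neighbors. The node continues if $\mathrm{score}+\mathrm{Lap}(4)<k/2$, a test that is $\frac12$-DP.

Fix two neighbors. If either has score $k$, both abort with probability at least $1-\delta_0/4$, and we are done. Otherwise both discard fewer than $k$ records, so each retained set has at most $k$ records outside their common part.

**The rounds.** Let $H,H'$ be the two matrices of Definition 4. We have $4k\ell\le1$, so every retained record satisfies $w_i^\top H^{-1}w_i\le2\ell n_0$, and likewise for $H'$. The matrix built from the common records thus dominates both $H/2$ and $H'/2$. It follows that
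$$\|H^{-1/2}H'H^{-1/2}-I\|_F\le\eta:=6k\ell.$$
For fixed $v$ and $s$, the two means differ by at most $4ks\sqrt{\ell/n_0}$ in the $H^{-1}$ norm.

Let $\alpha=1+4\log(1/\delta_0)$, so that $\alpha\eta\le1/2$. Releasing $\log s$ costs at most $\alpha b^2\eta^2/2$ in Rényi divergence of order $\alpha$. For the vector, diagonalize $H$ and $H'$ simultaneously and use, for $\alpha|u|\le1/2$,
$$D_\alpha\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,1+u)\big)=\frac{\alpha\mu^2}{2(1+\alpha u)}+\frac{\alpha\log(1+u)-\log(1+\alpha u)}{2(\alpha-1)}\le\alpha(\mu^2+u^2).$$
The vector therefore costs at most $\alpha(\eta^2+16k^2\ell/(\gamma n_0))$.

By adaptive composition, all rounds together cost at most $CT\alpha b^2k^2\ell^2\le1/4$. They are thus $(\frac12,\delta_0)$-indistinguishable (Mironov, 2017). Adding the test gives $(1,\delta_0)$-DP. ∎

### A.2 Utility (Theorem 1)

Let $\hat\Sigma_j$ be the empirical second moment of subsample $j$. With probability at least $0.95$, both nodes have $0.9\Sigma_j\preceq\hat\Sigma_j\preceq1.1\Sigma_j$ and $\max_iw_i^\top\Sigma_j^{-1}w_i\le0.9\ell n_0$. On this event no record is discarded, both tests pass except with probability $\delta_0$, and $0.9\Sigma_j\preceq H_j\preceq3\hat\Sigma_j$.

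**Clipping is inactive.** Replace a record $w_i$ of node $j$ by an independent copy and apply privacy. For the query $v$ of any given round,
$$\mathbb P\Big(|\langle w_i,v\rangle|>\tfrac b3\sqrt{v^\top\Sigma_jv}\Big)\le2e^{1-b^2/18}+\delta_0.$$
Moreover $s\ge\frac b3\sqrt{v^\top\Sigma_jv}$ unless $g<-b$. By a union bound, outside a further event of probability $0.05$, the run coincides with the unclipped run that uses the same noise. We analyze the latter, conditionally on the data.

**The recursion.** Let $\hat F$ be the empirical risk, with minimizer $\theta_\star$ and minimum $\hat F_\star$. Let $Q$ be the feature block of $(\hat\Sigma_1+\hat\Sigma_2)/4$, whose eigenvalues lie in $[2q^2,0.55]$. With $e_r=\theta_r-\theta_\star$,
$$\hat F(\theta_r)=\hat F_\star+4e_r^\top Qe_r,\qquad\theta'_{r+1}-\theta_\star=(I-Q)e_r+\chi_r.$$
Given the past, $\chi_r$ is centered with covariance at most $Cc_0d^{-1}\hat F(\theta_r)Q$.

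Define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{j+1}(\mu)=(1-\mu)((1+\beta)U_j-\beta U_{j-1})$. Then (1) gives
$$e_r=(U_r-\beta U_{r-1})(Q)\,e_0+\sum_{j<r}\big((1+\beta)U_j-\beta U_{j-1}\big)(Q)\,\chi_{r-1-j}.$$
At an eigenvalue $\mu$ of $Q$,
$$U_j(\mu)=(\beta(1-\mu))^{j/2}\,\frac{\sin((j+1)\varphi)}{\sin\varphi},\qquad\sin^2\varphi=\frac{\mu-q^2}{1-q^2}\ge\frac\mu2.$$
Hence $\sum_j\beta^{-j}\mu^2U_j(\mu)^2\le\sum_j2\mu(1-\mu)^j=2$.

The $\chi_r$ are martingale differences. So $z_r=\mathbb E\,e_r^\top Qe_r$ satisfies
$$z_r\le C\kappa\beta^rz_0+\sum_{j<r}K_j\,(\hat F_\star+4z_{r-1-j}),$$
with nonnegative coefficients such that $\sum_j\beta^{-j-1}K_j\le C'c_0\le10^{-3}$. By induction,
$$z_r\le2C\kappa\beta^rz_0+0.002\,\hat F_\star.$$
Since $z_0\le C\kappa\hat F_\star$, we obtain $\mathbb E\hat F(\theta_T)\le1.01\hat F_\star$. By Markov's inequality, $\hat F(\theta_T)\le1.5\hat F_\star$ with probability at least $0.98$. In that case $F(\theta_T)\le\frac{1.1}{0.9}\cdot1.5\min F\le2\min F$. ∎

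### A.3 Proof of Proposition 1

We have $\min F\ge2/\kappa$, and the minimizer has norm at most $\sqrt\kappa$. Take a $0.1/\sqrt\kappa$-net of this ball, of size $(C\kappa)^d$. It contains a $1.01$-accurate point.

For $\theta$ in the net, let $\ell_j(\theta)$ be the average over $D_j$ of $\log\langle w,v_\theta\rangle^2$, truncated to $[-C\log(2\kappa),C\log(2\kappa)]$. By Hoeffding's inequality, with probability $0.9$, all these averages are within $0.02$ of $\log(v_\theta^\top\Sigma_jv_\theta)+\mathbb E\log\chi_1^2$.

The function $\log(e^{\ell_1}+e^{\ell_2})$ has sensitivity $O(\log(2\kappa)/n)$. The exponential mechanism (McSherry and Talwar, 2007) minimizes it over the net within $0.1$, with probability $0.9$. ∎

## B Proof of the lower bound

Let $\phi=n\varepsilon/d$. We may assume $\phi\le\kappa^{1/4}$, since otherwise there is nothing to prove. Set
$$\tau=\kappa^{-3},\qquad P=\kappa^9,\qquad G=3\lceil P^{15}\rceil,\qquad t=10^3\sqrt{K\lambda},\qquad\rho_*=1-\tau.$$
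The hypotheses let us assume that $\kappa$ is large, that $t\le1/2$, and that $d$ exceeds any required fixed power of $G$.

### B.1 The correlations and the accuracy requirement

Start a planar Brownian motion at $it$ and stop it when it leaves the strip $0<\operatorname{Im}z<1$. It leaves through the top with probability $t$. Let $\nu$ be the law of $\rho_*\cos^2z/\cosh^2t$ at the exit point, conditionally on leaving through the bottom. This measure is supported on $[0,\min(\rho_*,1-t^2/2)]$.

The map $z\mapsto\rho_*\cos^2z/\cosh^2t$ sends $it$ to $\rho_*$, and sends the strip into the disc $|\rho|\le3$. By subharmonicity, every nonzero polynomial $f$ satisfies
$$\log|f(\rho_*)|\le(1-t)\int\log|f|\,d\nu+t\max_{|\rho|\le3}\log|f(\rho)|.\tag{3}$$

The list $\rho_1,\dots,\rho_G$ has three parts of size $G/3$.

- *Grid points* are equally spaced in $[-1/2,1-\tau/2]$, endpoints included. Their spacing is at most $5/G$.
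- *Quantile points* are equally spaced quantiles of $\nu$. Their empirical measure is within $3/G$ of $\nu$ in the Wasserstein distance $W_1$.
- *Anchor points* all equal $\rho_*$.

Each node has at most $0.15d$ latent vectors, and together they span a uniformly random subspace of dimension at most $0.3d$. With probability $1-e^{-cd}$, two things hold. First, $\|A\|,\|B\|\le3$, so the instance is admissible. Second, the last basis vector has a projection of squared norm at least $1/2$ on the orthogonal complement of that span. Rescaling this projection shows that $\min_\theta v_\theta^\top(A+B)v_\theta\le4\lambda$.

Let $u=v_{\hat\theta}/|v_{\hat\theta}|$, a function of the transcript. Since $|v_{\hat\theta}|\ge1$, accuracy implies that with probability at least $0.65$,
$$\Theta:=\sum_i\big(\langle a_i,u\rangle^2+\langle b_i,u\rangle^2\big)\le4K\lambda d.\tag{4}$$

### B.2 The score of a private protocol

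Independent datasets remain independent given the transcript, by induction on the messages. Take as reference the law of $\pi$ when all records are standard Gaussian. The density of $\pi$ given $(A,B)$ then factorizes as
$$p_\pi(A)\,q_\pi(B).\tag{5}$$
Here $p_\pi(A)$ is the conditional expectation of the likelihood ratio of $D_1$ given $\pi$, under the reference law. Up to a determinant factor, it is a Laplace transform in $A^{-1}$. It is therefore positive and smooth for almost every $\pi$.

Let $M_A=\frac2d\nabla\log p_\pi(A)$, and define $M_B$ similarly. If a latent vector $x$ enters $A$ with weight $2^{-l}$, then $\nabla_x\log p_\pi=2^{-l}M_Ax$. Write $\tilde M_A=A^{1/2}M_AA^{1/2}$. Every statement about node 1 below has a counterpart for node 2.

**Lemma 1.** *Conditionally on the latent vectors, $\|\tilde M_A\|_{L^8}\le C\phi$.*

*Proof.* Let $g_i=\Sigma_1^{-1/2}w_i$ and $V_i=\mathbb E[g_ig_i^\top-I\mid\pi]$. Differentiating the Gaussian likelihood gives $\tilde M_A=\frac1d\sum_{i\le n}V_i$.

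Let $\mathbb P_1$ be the joint law of $(\pi,g_i)$ and $\mathbb P_0$ the product of its marginals. The latter is obtained by resampling record $i$. Privacy thus gives $|\mathbb P_1-\mathbb P_0|\le(e^\varepsilon-1)\mathbb P_0+\mathsf r$, for a measure $\mathsf r\le\mathbb P_0+\mathbb P_1$ of mass at most $2\delta$.

Let $\mathcal B=\{\|V_i\|_F>6\varepsilon\}$ and integrate $1_{\mathcal B}\langle V_i/\|V_i\|_F,\,g_ig_i^\top-I\rangle$. Under $\mathbb P_0$ and given $\pi$, the inner product has mean $0$ and variance $2$. Using Cauchy–Schwarz and $\mathbb E\|g_ig_i^\top-I\|_F^2\le2d^2$ for the part $\mathsf r$, we get
$$\mathbb E[1_{\mathcal B}\|V_i\|_F]\le3\varepsilon\,\mathbb P(\mathcal B)+3d\sqrt\delta.$$
Hence $\mathbb P(\mathcal B)\le d\sqrt\delta/\varepsilon\le(\varepsilon/d)^{16}$. Since $\|V_i\|_{L^{16}}\le Cd$, it follows that $\|V_i\|_{L^8}\le C\varepsilon$. Sum over $i$. ∎

This is the only place where privacy is used. Under $(8,1)$-Rényi DP, let $Y=d\mathbb P_1/d\mathbb P_0$. Convexity gives $\mathbb E_0Y^8\le e^7$, and $\|V_i\|_F^2\le2\,\mathbb E_0[Y^2\mid\pi]$ by Cauchy–Schwarz. The lemma then holds with $\varepsilon=1$.

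Call the first pair of group $g$ *hidden*, and denote it $(a_g,b_g)$ from now on. Write $\mathbf a=(a_g)_g$, $\mathbf b=(b_g)_g$ and $x_k=x_{0,k}$, $y_k=y_{0,k}$. Define
$$J=1+\frac1G\sum_g\big(|M_Aa_g|^2+|M_Bb_g|^2\big).$$

Mixing the pairs of one group by an orthogonal matrix changes neither the prior nor $(A,B)$. A hidden pair may therefore be treated as a uniformly random unit combination of its group. Given all latent vectors and $\pi$, the $L^4$ norm of $|M_Aa_g|^2$ over this combination is at most $C$ times the group average of $|M_Aa_i|^2$. The same holds for the level-$0$ vectors.

The sum of $|M_Ax|^2$ over all weight-one latent vectors $x$ of node 1 is at most $d\kappa\|\tilde M_A\|_F^2$. Minkowski's inequality and Lemma 1 therefore give
$$\|J\|_{L^4}\le\kappa^2,\qquad\|M_Ax_k\|_{L^8}^2\le\kappa^2.\tag{6}$$

We will repeatedly integrate by parts against the Gaussian prior times (5), holding $\pi$ and some latent vectors fixed. The integrands are polynomials times at most two scores, so they are integrable and no boundary terms arise.

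**Lemma 2.** *Let $x$ have moments of all orders, and suppose that $\mathbb E\langle x,V(x)\rangle=\mathbb E[\operatorname{div}V(x)+\langle V(x),S\rangle]$ for every polynomial vector field $V$. Let $\sigma_q=\|S\|_{L^q}$. Then:*

*(a) $\|\mathbb Exx^\top-I\|_F\le\sigma_2+\sigma_2^2$.*

*(b) $\|x^\top Zx-\operatorname{tr}Z\|_{L^2}\le(2+\sigma_4)^2$ for every symmetric $Z$ with $\|Z\|_F=1$.*

*Proof.* We use the general bound
$$\|\mathbb E\,pq^\top\|_F^2\le\mathbb E|p|^2\,\|\mathbb E\,qq^\top\|.\tag{7}$$
For (a), linear fields give $\mathbb Exx^\top-I=\mathbb ESx^\top$. Its Frobenius norm $e$ thus satisfies $e\le\sigma_2\sqrt{1+e}$.

For (b), let $y=\|Zx\|_{L^4}$. The field $|Zx|^2Z^2x$ gives $y^4\le3y^2+y^3\sigma_4$, so $y\le\sqrt3+\sigma_4$. With $f=x^\top Zx-\operatorname{tr}Z$, the field $fZx$ gives $\mathbb Ef^2\le2y^2+\|f\|_{L^2}\,y\sigma_4$. Hence $\|f\|_{L^2}\le y(\sqrt2+\sigma_4)$. ∎

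We call $S$ a *score* of $x$. By integration by parts, the lemma applies to any block of latent variables that is standard Gaussian a priori, conditionally on $\pi$ and on variables independent of that block a priori.

### B.3 Decoupling the hidden pairs from the ladders

Let $\omega_r$ consist of $\pi$, all non-hidden pairs, and $x_1,\dots,x_r,y_1,\dots,y_r$. For $r<m$, define
$$\hat E_A=\mathbb E[x_{r+1}x_{r+1}^\top\mid\omega_r,\mathbf a]-I,\qquad E_A=\mathbb E[\hat E_A\mid\omega_r],\qquad\Delta_A=\hat E_A-E_A.$$
Define $\hat E_B,E_B,\Delta_B$ using $y_{r+1}$ and $\mathbf b$. By (5), **conditioning also on $\mathbf b$ does not change $\hat E_A$**. This is the property that fails for a curator.

**Lemma 3.** *For some $r<m$, we have $\|\Delta_A\|_{L^3}+\|\Delta_B\|_{L^3}\le G^Cd^{-1/12}$.*

*Proof.* The prior of $(\mathbf a,\mathbf b)$ is Gaussian with covariance at most $2I$. The Gaussian logarithmic Sobolev inequality and (6) bound the mutual information $I(\mathbf a,\mathbf b;\omega_m)$ by $G\,\mathbb EJ\le G\kappa^2$. By the chain rule, some $r<m$ satisfies
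$$I(\mathbf a,\mathbf b;x_{r+1},y_{r+1}\mid\omega_r)\le G\kappa^2/m.$$

Let $\mu$ and $\mu'$ be the laws of $x_{r+1}$ given $(\omega_r,\mathbf a)$ and given $\omega_r$. Their Hellinger distance $\mathsf h$ satisfies $\mathsf h^2\le\min(2,\mathrm{KL}(\mu\|\mu'))$. Hence $\|\mathsf h\|_{L^{12}}\le C(G\kappa^2/m)^{1/12}$.

For any function $f$, we have $|\mu(f)-\mu'(f)|\le\mathsf h\sqrt{2\mu(f^2)+2\mu'(f^2)}$. Apply this to the quadratics of Lemma 2(b), with score $M_Ax_{r+1}$. We get $\|\Delta_A\|_F\le\mathsf hY$, where $\|Y\|_{L^4}\le C\kappa^2$ by (6). Hölder's inequality concludes. ∎

Fix this $r$. Write $\omega=\omega_r$ and $\mathbb E_\omega=\mathbb E[\,\cdot\mid\omega]$.

### B.4 The ladder bound

**Lemma 4.** *$\|E_A\|_{L^2}\le CL^3\phi$.*

*Proof.* Let $S_l$ be the average of $xx^\top$ over the last $m$ vectors of level $l$. None of these is revealed, and $\mathbb E_\omega S_0=I+E_A$ by exchangeability.

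Take such vectors $x$ at level $l$ and $x'$ at level $l+1$. The rotation field $\langle x',\nabla_x\rangle-\langle x,\nabla_{x'}\rangle$ is divergence-free and preserves the prior. It maps $\log p_\pi$ to $2^{-l-1}x^\top M_Ax'$, and maps $xx'^\top$ to $x'x'^\top-xx^\top$. Integrating by parts and averaging over $x,x'$ gives
$$\mathbb E_\omega[S_l-S_{l+1}]=2^{-l-1}\,\mathbb E_\omega[S_lM_AS_{l+1}].$$
Since $S_l\preceq2^l(d/m)A$, we have
$$2^{-l-1}\|S_lM_AS_{l+1}\|_F\le(d/m)\,\|S_l\|^{1/2}\|S_{l+1}\|^{1/2}\,\|\tilde M_A\|_F.$$

At the last level, ordinary Gaussian integration by parts gives $\mathbb E_\omega S_L-I=\lambda\,\mathbb E_\omega[M_AS_L]$. Since $A\succeq\lambda I$, we have $\lambda\|M_AS_L\|_F\le\|S_L\|\,\|\tilde M_A\|_F$.

Finally, $d/m\le CL$ and $\mathbb E\|S_l\|^2\le CL^2$. Sum over the levels and apply Lemma 1. ∎

### B.5 A linear equation for the hidden pairs

Define the $2d\times2d$ matrices
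$$\mathsf E=\begin{pmatrix}E_A&0\\0&E_B\end{pmatrix},\qquad\mathsf X=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad W=\mathsf{EX}.$$
For the hidden pair of group $g$, let
$$\binom\xi\zeta=\Gamma_g^{-1}\binom{a_g}{b_g},\qquad\Xi=\binom\xi\zeta\binom\xi\zeta^{\!\top}-\Gamma_g^{-1},\qquad N_g=\mathbb E_\omega\Xi.$$
Also let $j_g=\mathbb E_\omega[|M_Aa_g|^2+|M_Bb_g|^2]$. Superscripts denote $d\times d$ blocks.

**Lemma 5.** *For every $g$:*

*(a) $N_g\succeq-(2/\tau)I$ and $\|N_g\|_F\le6(1+j_g)/\tau$.*

*(b) $\mathbb E\operatorname{tr}N_g^{12}=0$ and $|\operatorname{tr}N_g^{12}|\le j_g$.*

*(c) $N_g=\mathsf E+\rho_gWN_g+R_g$, where $\mathbb E\|R_g\|_F+\mathbb E|\operatorname{tr}R_g^{12}|\le G^Cd^{-1/12}$.*

*Proof.* We drop the index $g$ from $a,b,\rho,\Gamma$. Note that $\|\Gamma^{-1}\|\le2/\tau$.

(a) The first claim holds because $N_g+\Gamma^{-1}\succeq0$. For the second, apply Lemma 2(a) to $\Gamma^{-1/2}\binom ab$, for which $\sigma_2^2\le2j_g$.

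(b) Under the prior, $\mathbb E\Xi=0$. Integrating by parts in $a$ and then in $b$ gives $N_g^{12}=\mathbb E_\omega[(M_Aa)(M_Bb)^\top]$.

(c) Let $x=x_{r+1}$. The field $\langle x,\nabla_a\rangle-\langle a,\nabla_x\rangle$ is divergence-free and preserves $aa^\top+xx^\top$, hence also the likelihood (5). It maps the logarithm of the prior to $\langle x,a-\xi\rangle=\rho\langle x,\zeta\rangle$. Integrating $x\,\psi(a,b)$ by parts, for a polynomial $\psi$, yields
$$\mathbb E_\omega[a\psi]=\mathbb E_\omega[xx^\top(\nabla_a\psi+\rho\zeta\psi)].$$
Condition on $(\mathbf a,\mathbf b)$ to replace $xx^\top$ by $I+\hat E_A$. Since $a=\xi+\rho\zeta$, we obtain
$$\mathbb E_\omega[\xi\psi-\nabla_a\psi]=\mathbb E_\omega[\hat E_A(\nabla_a\psi+\rho\zeta\psi)].$$
Taking for $\psi$ the coordinates of $\xi$ and of $\zeta$ gives
$$N_g^{11}=\mathbb E_\omega[\hat E_A(I+\rho\,\Xi^{21})],\qquad N_g^{12}=\rho\,\mathbb E_\omega[\hat E_A\Xi^{22}].$$
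Node 2 supplies the other two blocks. As $\Delta_A$ and $\Delta_B$ have conditional mean zero, the stated equation holds with
$$R_g=\rho\,\mathbb E_\omega\Big[\binom{\Delta_A\zeta}{\Delta_B\xi}\binom\xi\zeta^{\!\top}\Big],\qquad R_g^{12}=\rho\,\mathbb E_\omega[\Delta_A\Xi^{22}].$$

Under the prior, $\sqrt{1-\rho^2}\,\zeta$ is standard Gaussian and independent of $\mathbf a$. Given $(\omega,\mathbf a)$, it has score $\sqrt{1-\rho^2}\,M_Bb$. By Lemma 2(a) and (6), the matrix $Y=\mathbb E[\Xi^{22}\mid\omega,\mathbf a]$ satisfies $\|Y\|_{L^4}\le G^C$. Because $\Delta_A$ is a function of $(\omega,\mathbf a)$,
$$\mathbb E|\operatorname{tr}R_g^{12}|\le\mathbb E\big[\|\Delta_A\|_F\|Y\|_F\big],\qquad\mathbb E|\Delta_A\zeta|^2\le\mathbb E\big[\|\Delta_A\|_F^2(2/\tau+\|Y\|_F)\big].$$
The term $\Delta_B\xi$ is symmetric. Lemma 3 and Hölder's inequality bound these quantities. Inequality (7) and part (a) then bound $\mathbb E\|R_g\|_F$. ∎

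### B.6 The determinant

Define
$$N(\rho)=(I-\rho W)^{-1}\mathsf E,\qquad D(\rho)=\det(I-\rho W)=\det(I-\rho^2E_AE_B).$$
The matrix $N(\rho)$ is symmetric for real $\rho$. As identities between rational functions,
$$N'=N\mathsf XN,\qquad(I-\rho W)^{-1}=I+\rho N\mathsf X,\qquad D'/D=-2\operatorname{tr}N^{12}.\tag{8}$$

Let $\mathcal G$ be the event that $\mathbb E_\omega J\le\kappa^5$, that $\|\mathsf E\|_F\le P$, and that $\|R_g\|_F+|\operatorname{tr}R_g^{12}|\le d^{-1/20}$ for all $g$. By (6), Lemmas 4 and 5 and Markov's inequality, $\mathbb P(\mathcal G^c)\le\kappa^{-10}$.

**Lemma 6.** *On $\mathcal G$, we have $\|N(\rho_g)-N_g\|_F\le1/G$ for all $g$. Moreover, $\|N(\rho)\|\le P^6$ and $D(\rho)>0$ for all $\rho\in[0,\rho_*]$.*

*Proof.* Lemma 5(a) gives $\frac1G\sum_g\|N_g\|_F\le P/2$. Lemma 5(c) gives
$$(I-\rho_gW)(I+\rho_gN_g\mathsf X)=I+\rho_gR_g\mathsf X.$$
So $I-\rho_gW$ has an inverse of norm at most $2GP$. The first claim follows from $N_g-N(\rho_g)=(I-\rho_gW)^{-1}R_g$. In particular,
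$$N(\rho_g)\succeq-PI,\qquad\frac1G\sum_g\|N(\rho_g)+2PI\|\le3P.\tag{9}$$

We must exclude poles between grid points. Let $Y=(N+2PI)^{-1}$. At grid points, $0\prec Y\preceq I/P$. By (8),
$$Y'=-(I-2PY)\,\mathsf X\,(I-2PY).$$
As long as $\|Y\|\le2/P$, this gives $\|Y'\|\le25$ and $\|Y''\|\le500P$. The grid spacing is less than $1/(25P)$, so these three bounds hold throughout $[-1/2,1-\tau/2]$.

Suppose that $e^\top Y(\rho_0)e\le P^{-6}$ for a unit vector $e$ and some $\rho_0\in[0,\rho_*]$. On one side of $\rho_0$, the linear Taylor term is nonpositive. On that side, $e^\top Y(\rho)e\le251P^{-5}$ within distance $P^{-3}$ of $\rho_0$. This interval contains at least $GP^{-3}/10$ grid points, and at each of them $\|N+2PI\|\ge P^5/251$. The average in (9) is then at least $P^2/2510$, a contradiction.

Thus $Y\succ P^{-6}I$ on $[0,\rho_*]$, which bounds $N$. By (8), $I-\rho W$ is invertible on this interval. Since $D(0)=1$, $D$ is positive there. ∎

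**Lemma 7.** *For every $\rho\in[0,\rho_*]$, we have $|\mathbb E[1_{\mathcal G}\log D(\rho)]|\le0.01$.*

*Proof.* Work on $\mathcal G$. By (8) and Lemma 6, $\|N\|_F\le2P^7$ on $[0,\rho_*]$. The first two derivatives of $\log D$ are therefore $O(P^{14})$.

We have $N^{12}(\rho)=\rho E_AN^{22}(\rho)$, and Lemma 5(c) gives $N_g^{12}=\rho_gE_AN_g^{22}+R_g^{12}$. Hence
$$|\operatorname{tr}N^{12}(\rho_g)-\operatorname{tr}N_g^{12}|\le P/G+d^{-1/20}.$$
Let $\varsigma$ be the grid spacing. A Riemann sum over the grid points in $[0,\rho]$ yields
$$\log D(\rho)=-2\varsigma\sum\operatorname{tr}N_g^{12}+O(P^{14}/G).$$
By Lemma 5(b), the sum $2\varsigma\sum\operatorname{tr}N_g^{12}$ has mean zero and is bounded by $10\,\mathbb E_\omega J$ on the whole probability space. Its contribution on $\mathcal G^c$ is at most $10\|J\|_{L^2}\,\mathbb P(\mathcal G^c)^{1/2}\le10\kappa^{-3}$. ∎

### B.7 Proof of Theorem 2

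Let $z_g=(a_g-b_g)/\sqrt{2(1-\rho_g)}$, which is standard Gaussian under the prior. Let $h_g=\mathbb E_\omega\langle z_g,u\rangle^2$ and $\bar u=(u,-u)/\sqrt2$.

The posterior second moment of the pair is $\Gamma_g+\Gamma_gN_g\Gamma_g$, and $\Gamma_g\bar u=(1-\rho_g)\bar u$. Hence $h_g=1+(1-\rho_g)\,\bar u^\top N_g\bar u$. Define
$$h(\rho)=1+(1-\rho)\,\bar u^\top N(\rho)\,\bar u.$$
On $\mathcal G$, we have $|h(\rho_g)-h_g|\le2/G$, and $h$ is $2P^{12}$-Lipschitz on $[0,\rho_*]$.

**The function $h$ is close to $1$ at $\rho_*$.** The vector $z_g$ has score $\sqrt{(1-\rho_g)/2}\,(M_Aa_g-M_Bb_g)$. By (6), some anchor $g$ has $\mathbb Ej_g\le3\kappa^2$. For this anchor, Lemma 2(a) gives $|h_g-1|\le\sqrt{\tau j_g}+\tau j_g$. This is at most $0.05$ with probability $1-O(1/\kappa)$, and on $\mathcal G$ it then follows that $h(\rho_*)\ge0.9$.

**The function $h$ is small under $\nu$.** Let $\Theta_0$ be the part of the sum (4) that comes from hidden pairs. The event $\mathcal S=\{\Theta-\Theta_0\le4K\lambda d\}$ is determined by $\omega$ and has probability at least $0.65$.

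On $\mathcal S$, either $\Theta\le5K\lambda d$ or $\Theta_0>\lambda d$. Exchangeability within groups handles the first case, so
$$\mathbb E[1_{\mathcal S}\Theta_0]\le\frac{5K\lambda d}{m_0}+\frac{\mathbb E\Theta_0^2}{\lambda d}\le110\,K\lambda G.$$
Here $\mathbb E\Theta_0^2\le CG^4$ by the mixing argument used for (6), because each group average of $\langle a_i,u\rangle^2+\langle b_i,u\rangle^2$ has $L^2$ norm at most $Cd/m_0$.

Now $\sum_g(1-\rho_g)h_g\le\mathbb E_\omega\Theta_0$, and quantile points satisfy $1-\rho_g\ge t^2/2$. Therefore
$$\mathbb E\Big[1_{\mathcal S}\,\frac3G\sum_{\text{quantile }g}h_g\Big]\le\frac{660K\lambda}{t^2}\le10^{-3}.$$
On $\mathcal G$, the quantile average differs from $\int|h|\,d\nu$ by $O(P^{12}/G)$. By Markov's inequality, the event
$$\mathcal H=\mathcal G\cap\{h(\rho_*)\ge0.9\}\cap\Big\{\int|h|\,d\nu\le\tfrac1{20}\Big\}$$
has probability at least $1/2$.

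**Comparison.** Both $D$ and
$$D(\rho)h(\rho)=\det\big(I-\rho W+(1-\rho)\mathsf E\bar u\bar u^\top\big)$$
are polynomials. Every complex matrix $Z$ satisfies $\log|\det(I+Z)|\le\operatorname{Re}\operatorname{tr}Z+\frac12\|Z\|_F^2$, and $\operatorname{tr}W=0$. So on the disc $|\rho|\le3$, both $\log|D|$ and $\log|Dh|$ are at most
$$\Psi=C(1+\|\mathsf E\|_F^2).$$

Apply (3) to $D$ on $\mathcal G\setminus\mathcal H$, and to $Dh$ on $\mathcal H$. On $\mathcal H$, Jensen's inequality gives
$$\log h(\rho_*)-(1-t)\int\log|h|\,d\nu\ge\log0.9+\tfrac12\log20\ge1.$$
Combining the two cases,
$$1_{\mathcal H}\le1_{\mathcal G}\Big[(1-t)\int\log D\,d\nu-\log D(\rho_*)\Big]+t\Psi.$$
Take expectations and use Lemmas 4 and 7:
$$\frac12\le0.02+Ct\,(1+L^6\phi^2).$$
Since $t\le C\sqrt{K/\kappa}$ and $\kappa/K$ is large, this forces $L^6\phi^2\ge c\sqrt{\kappa/K}$. Recalling that $\phi=n\varepsilon/d$ and $L\le\log_2\kappa$ completes the proof. ∎
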